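\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{The Price of Ties: \\ Separating Order from Value for Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A word is determined by the multiset of its letters and a permutation that
sorts it. Varshney and Goyal stated that, for exchangeable sources, the
entropies of these two parts add up to the entropy of the word, however ties
are broken. With ties this fails, and we determine by how much. For every fixed
i.i.d.\ source with $q\ge2$ letters of positive probability, we find the least
excess over all tie-breaking rules up to $o(1)$ as the length $n$ grows. For a
uniform source it tends to an explicit constant, which for $q=3$ is Euler's
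constant in nats. For every other source it is $\frac12\log(2\pi nV/e)$, where
$V$ is the varentropy, less an explicit constant in the lattice case. One
sequence of rules, depending only on $q$, attains all of these values. The main
step is an approximate analogue, for $q$-ary words, of the symmetric chain
decomposition. It holds for most words and most types in any window of width
$\Theta(\sqrt n)$ in which every letter has frequency bounded away from zero.
\end{abstract}

\begin{IEEEkeywords}
chain decompositions, lossless coding, multisets, sorting, types, universal coding
\end{IEEEkeywords}

\medskip
\noindent
``aaaaaaa ccccc d eeeee g h iiiiiii llll mm nnnnnnnnn oooo pp q rr s ttttt uuuuu''\\
\hspace*{\fill}\emph{--- Christiaan Huygens, announcing the ring of Saturn in 1656.}

\section{Introduction}

How much must a reader of Huygens's letters be told in order to recover his
sentence? A permutation suffices. But the seven copies of {\tt a} can be sent to
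their places in $7!$ ways and the nine copies of {\tt n} in $9!$ ways, so the
sender has a choice. Can it be made so that the permutation repeats nothing the
reader already knows?

Varshney and Goyal \cite[Sec.~II]{VG} begin their theory of unordered data by
splitting a word $X=(X_i)_{i=1}^n$ into its multiset $\{X_i\}_{i=1}^n$ and a
sorting permutation $J$. They allow any deterministic rule for ties. Their
Theorem~1 asserts that for exchangeable sources the two parts are independent,
so that they can be coded separately at no cost. This is correct when ties have
probability zero, but not in general. For two fair bits, the words {\tt 01} and
{\tt 10} need different permutations. Every rule therefore has $H(J)>0.81$ bit,
while the entropies of the word and the multiset differ by $0.5$ bit.

We ask how nearly the identity can be restored. Define the
\emph{separation loss}
\[
\Delta_n=\min_J\big[H(\{X_i\}_{i=1}^n)+H(J)-H(X)\big]
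        =\min_J I\big(J;\{X_i\}_{i=1}^n\big),
\]
where the minimum is over deterministic tie-breaking rules.

The rule matters. Consider an i.i.d.\ source $p$ on $q\ge2$ letters of positive
probability, and put $d=q-1$. Except with exponentially small probability,
stable sorting produces a permutation with exactly $d$ descents, and these mark
the letter counts. Stable sorting thus pays for the multiset twice, at a loss of
$\frac d2\log n+O(1)$. We prove that, for fixed $p$ as $n\to\infty$,
\begin{equation}\label{eq:main}
\Delta_n=o(1)+
\begin{cases}
\frac d2+\log\Gamma\!\left(1+\frac d2\right)-\frac d2\,\psi\!\left(1+\frac d2\right),
  & p\text{ uniform},\\[4pt]
\frac12\log(2\pi nV/e)-C_p, & \text{otherwise}.
\end{cases}
\end{equation}
Here $\psi$ is the digamma function and $V$ is the variance of $\log p(X_1)$.
A nonuniform source is \emph{lattice} if all $\log(p_l/p_{l'})$ are integer
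multiples of some $\lambda>0$. In that case, with the largest such $\lambda$,
\[
C_p=\log\lambda-h(\mathcal G_{q/2}\bmod\lambda),
\]
where $\mathcal G_\alpha$ is a gamma variable of shape $\alpha$ and scale one.
Otherwise $C_p=0$.

The converse is a majorization bound of the kind used for minimum-entropy
couplings \cite{CGV}. Random coding, as in channel simulation \cite{LE,GF},
comes within one nat of it. For $q=2$, a symmetric chain decomposition
\cite{BTK} attains it exactly. Our main contribution is a construction that
closes the gap for every $q$. We know of no earlier such construction, even for
$q=3$. The closest combinatorial work is that of Nagy and Patk\'os \cite{NP},
discussed in Section~\ref{sec:conclusion}.

\subsection{Notation and Formalism}
Logarithms are natural, $h$ is differential entropy, and $[m]=\{1,\ldots,m\}$.
The alphabet $[q]$ is fixed. A permutation $\pi$ \emph{sorts} $x\in[q]^n$ if
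$x_{\pi(1)}\le\cdots\le x_{\pi(n)}$. We identify the multiset of $x$ with its
type class $T(x)$, the set of its rearrangements, and write $T=T(X)$. Each
permutation sorts exactly one word in each type class. Given a list of
permutations, the \emph{index} of a word is the place of the first entry that
sorts it, or $\infty$ if none does.

For an i.i.d.\ source, $p(\cdot)$ denotes the probability of a word or a set of
words. For a class $T$ with letter counts $t_1,\ldots,t_q$, put
$\chi^2=\sum_l(t_l-np_l)^2/(np_l)$. Stirling's formula gives
\begin{equation}\label{eq:llt}
p(T)=(1+o(1))\,\nu_n e^{-\chi^2/2},\qquad
\nu_n=(2\pi n)^{-d/2}(p_1\cdots p_q)^{-1/2},
\end{equation}
uniformly for bounded $\chi^2$. It also gives $p(T)=O(n^{-d/2})$ for every
class. Both estimates are uniform when the $p_l$ are bounded away from zero.

\subsection{Outline}
Section~\ref{sec:bounds} proves and evaluates the lower bound.
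Section~\ref{sec:lists} constructs lists of permutations that are nearly perfect
for many type classes at once. Section~\ref{sec:universal} turns these lists
into a universal rule and completes the proof of \eqref{eq:main}.
Section~\ref{sec:conclusion} discusses related problems and summarizes.

\section{Bounds on the Separation Loss}\label{sec:bounds}

\subsection{Exchangeable Sources}
An exchangeable word is uniform on its type class. The best one could hope for
is a list whose first $|T|$ entries sort all of $T$, for every $T$. The index
would then be a variable $K^*$ that is uniform on $[|T|]$ given $T$.

Let $\Lambda=\log|T|$, and let $\mathcal E$ be an independent standard
exponential variable. The density of $|T|e^{-\mathcal E}$ equals $\Pr[K^*=k]$ on
$(k-1,k)$. Hence
\[
H(K^*)=h(|T|e^{-\mathcal E})=h(\Lambda-\mathcal E)+\E\Lambda-1 .
\]
Since $H(X)=H(T)+\E\Lambda$, the loss of this ideal scheme is
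\begin{equation}\label{eq:delta}
\delta_n:=H(T)+H(K^*)-H(X)=h(\Lambda-\mathcal E)-1 .
\end{equation}

\begin{thm}\label{thm:bounds}
For every $n$ and every exchangeable source on $[q]^n$,
$\delta_n\le\Delta_n\le\delta_n+1$.
\end{thm}
\begin{IEEEproof}
Any $k$ permutations sort at most $k$ words of each class. So $J$ is among them
with probability at most $\E\min\{1,k/|T|\}=\Pr[K^*\le k]$. The law of $K^*$ is
nonincreasing, and therefore majorizes that of $J$. Schur concavity gives
$H(J)\ge H(K^*)$.

For the upper bound, take a list of independent uniform permutations. Given $T$,
the index $K$ of $X$ is geometric with mean $|T|$, so $H(K\mid T)\le\E\Lambda+1$.
This conditional law is obtained by passing $K^*$ through the channel
\[
\Pr[k\mid j]=\left(1-\tfrac1j\right)^{k-1}-\left(1-\tfrac1{j-1}\right)^{k-1},
\]
where the second term is omitted for $j=1$ and $0^0=1$. Thus
$I(K;T)\le I(K^*;T)$, and $H(K)\le H(K^*)+1$. Conditioning on the list does not
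increase entropy, so some fixed list does as well.
\end{IEEEproof}

For $q=2$ the ideal list exists. Partition the binary words into symmetric
chains \cite{BTK}, list the chains by decreasing length, and sort each chain
with one permutation. The first $\binom nk$ chains contain all words of weight
$k$, so $\Delta_n=\delta_n$.

\subsection{Memoryless Sources}
To evaluate $\delta_n$ we use a standard criterion. Let $f_n$ be uniformly
bounded densities on $\R$ or $\R\times(\R/\lambda\Z)$, with bounded second
moments, converging weakly to a density $f$. Suppose that
\begin{equation}\label{eq:shift}
\|f_n(\cdot+v_n)-f_n\|_1\to0\quad\text{whenever }v_n\to0 .
\end{equation}
Then $h(f_n)\to h(f)$. Indeed, convolution with a narrow smooth kernel shows
that $f_n\to f$ in $L^1$. The entropy integrals then converge on compact sets,
and the moment bound controls their tails.

\begin{thm}\label{thm:value}
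For a fixed i.i.d.\ source with all $p_l>0$, the quantity $\delta_n$ equals the
right side of \eqref{eq:main}.
\end{thm}
\begin{IEEEproof}
Put $S=-\log p(X)$ and $\Xi=\log(\nu_n/p(T))$, so that
$\Lambda=S+\log\nu_n-\Xi$. By \eqref{eq:llt}, $\Xi-\chi^2/2\to0$ in probability.
Also $\Xi$ is bounded below, and counting the classes with $\chi^2\le u$ gives
\[
\Pr[\Xi>u]\le\Pr[\chi^2>u]+O\big((1+u)^{d/2}e^{-u}\big).
\]
By Hoeffding's inequality this decays exponentially in $u$, uniformly in $n$.
Thus $\E\Xi^2=O(1)$, and we note for later use that
\begin{equation}\label{eq:HT}
H(T)=-\log\nu_n+d/2+o(1).
\end{equation}
Choose a possible value $s_n$ of $S$ within $O(1)$ of $\E S$. Put
$Y_n=S-s_n-\Xi-\mathcal E$, so that $\delta_n=h(Y_n)-1$.

\emph{Uniform source.} Here $S=s_n$, and $Y_n$ converges in law to
$-\mathcal G_{1+d/2}$. The independent exponential term bounds the density by
one and gives \eqref{eq:shift}. So $\delta_n\to h(\mathcal G_{1+d/2})-1$, which
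is the stated constant.

\emph{Nonuniform source.} By the central limit theorem,
\[
\left(\frac{S-s_n}{\sqrt{nV}},\ \Xi+\mathcal E\right)\Longrightarrow
\left(N,\ \tfrac12N^2+\mathcal G_{q/2}\right),
\]
where $N$ is standard normal and independent of $\mathcal G_{q/2}$. We need two
further facts.

First, the density of $Y_n$ is $O(n^{-1/2})$. To see this, take $p_l>p_{l'}$ and
condition on the counts of all other letters. Outside an event of exponentially
small probability, $t_l+t_{l'}\ge c_0n$ and $t_l/(t_{l'}+1)\ge1+c_0$ for some
constant $c_0>0$. In this range each value of $t_{l'}$ has conditional
probability $O(n^{-1/2})$, and increasing it by one raises $\Lambda$ by at least
$\log(1+c_0)$. The density of $\Lambda-\mathcal E$ at $y$ is
$\E[e^{y-\Lambda};\Lambda\ge y]$, so summing a geometric series proves the
claim.

Second, let $v_n=o(\sqrt n)$. In the lattice case, assume also that $v_n$ is
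within $o(1)$ of $\lambda\Z$. Then the laws of $Y_n$ and $Y_n+v_n$ differ by
$o(1)$ in total variation. Indeed, the numbers $\log(p_l/p_{l'})$ generate
either $\lambda\Z$ or a dense subgroup of $\R$. Hence some integer change of the
counts, of zero sum and size $o(\sqrt n)$, adds $v_n+o(1)$ to $S$. For bounded
$\chi^2$, it changes $p(T)$ by a factor $1+o(1)$ and $\Xi$ by $o(1)$. The
exponential term absorbs the errors of size $o(1)$.

In the nonlattice case the criterion now applies to $Y_n/\sqrt{nV}$. It gives
$h(Y_n)=\frac12\log(2\pi enV)+o(1)$.

In the lattice case, take an independent $U$ uniform on $[0,1)$ and consider
\[
\big((Y_n+\lambda U)/\sqrt{nV},\ Y_n\bmod\lambda\big).
\]
This pair has bounded density and entropy $h(Y_n)+\log(\lambda/\sqrt{nV})$. A
vanishing translation of it consists of a shift of $Y_n$ as above, followed by
a shift of the first coordinate by less than $\lambda/\sqrt{nV}$. The latter
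costs no more in $L^1$ than shifting $Y_n$ by $\lambda$, so \eqref{eq:shift}
holds. The limit is $(N,(-N^2/2-\mathcal G_{q/2})\bmod\lambda)$, whose entropy
is $\frac12\log(2\pi e)+h(\mathcal G_{q/2}\bmod\lambda)$. This gives the stated
value.
\end{IEEEproof}

\section{Lists of Sorting Permutations}\label{sec:lists}

The first $|T|$ entries of a random list sort only about a fraction $1-1/e$ of a
large class $T$. We need a fraction tending to one. We also need it
simultaneously for about $n^{d/2}$ classes, whose sizes range over a factor
$e^{\Theta(\sqrt n)}$ when the source is not uniform.

\begin{thm}\label{thm:list}
Fix $q\ge2$ and $\eta>0$, and let $n$ be sufficiently large. Let $\mathcal W$ be
a set of type classes in which every letter count is at least $\eta n$, and the
count of each letter varies by at most $\sqrt n/\eta$. Then there is a list of
permutations such that, for all but $\eta n^{d/2}$ classes $T\in\mathcal W$, its
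first $|T|$ entries sort at least $(1-\eta)|T|$ words of $T$.
\end{thm}

We first put this in probabilistic form. Let $p$, which may depend on $n$, be
the empirical distribution of one class in $\mathcal W$. Arguing along
subsequences, we may assume that $p$ converges and that the set of $i$ with
$p_i\ge p_{i+1}$ is constant. Let $X$ be i.i.d.\ with law $p$. For each
$\epsilon\in(0,1/4)$ and large $n$, we will find a list whose index $K$
satisfies
\begin{equation}\label{eq:goal}
\Pr\big[K(X)\le(1+O(\epsilon))\,|T(X)|\big]\ge1-2\epsilon .
\end{equation}
Constants in $O(\epsilon)$ depend only on $q$. Other implied constants may
depend on $\epsilon$ and $\eta$.

Each entry sorts one word per class, so \eqref{eq:goal} implies
$\Pr[K>|T|]=O(\epsilon)$. By \eqref{eq:llt}, every class in $\mathcal W$ has
probability at least $c_\eta n^{-d/2}$, for some $c_\eta>0$ independent of
$\epsilon$. Taking $\epsilon$ small then proves the theorem.

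The plan is as follows. We give each pair of adjacent letters, called a
\emph{direction}, its own positions. This distorts probabilities by a bounded
factor, which we correct by sharing the words among several assignments of
positions. Each direction then displays a residue of a batch number, with a
modulus that tracks the number of words available in that direction. The Chinese
remainder theorem places almost every word in an early enough batch. This last
step is the principle behind Halton sequences \cite{Halton}.

Choose $2(d+1)$ distinct primes, two for each $i\in\{0,\ldots,d\}$. Let
$\mathcal S_i$ be the set of products of powers of the $i$th pair. Elements of
different $\mathcal S_i$ are coprime. The ratio of consecutive elements of
$\mathcal S_i$ tends to one, because the logarithms of two distinct primes have
irrational ratio.

\subsection{Products of Chains}
For $i\in[d]$, an \emph{$i$-move} replaces one copy of the more probable of the
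letters $i,i+1$ by the other. If they are equally probable, it replaces $i$ by
$i+1$. The move divides the probability of a word by some $\rho_i\ge1$ and adds
a vector $\mathbf e_i$ to its counts. The $\mathbf e_i$ form a basis of the
integer vectors of zero sum. An \emph{$i$-chain} is a set of words totally
ordered by reachability through $i$-moves.

\begin{lemma}\label{lem:product}
Partition the positions into $d$ sets, and take an $i$-chain of words on the
$i$th set. One permutation sorts every word in the product of these chains.
\end{lemma}
\begin{IEEEproof}
Suppose that two words of the product have $x_u<x_v$ and $x'_u>x'_v$. Each
position takes at most two values, which are adjacent, so $u$ and $v$ must have
exchanged letters. They then lie in the same set, and the two words are
incomparable on that set. This is a contradiction. It therefore suffices to
order the positions by their average letter over the product.
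\end{IEEEproof}

\subsection{Sharing Words among Assignments}
Write $x=(y,z)$. The \emph{storage} $z=(z_1,\ldots,z_d)$ has $o(n)$ positions and
is specified in Section~\ref{sec:one}. The \emph{main part} $y$ consists of
$B=d^A$ blocks of equal length $n_0$, indexed by $\alpha\in[d]^A$, where $A$ is
a constant. The fewer than $B$ leftover positions are appended to $z_1$ and
never changed.

Fix a count vector $t^0=n_0p+O(1)$ of sum $n_0$. Write the counts of block
$\alpha$ as $t^0+\sum_ik_{\alpha,i}\mathbf e_i$. We call $k=(k_\alpha)$ the
\emph{profile} of $y$, and $c=\sum_\alpha k_\alpha\in\Z^d$ its \emph{clock}. The
clock specifies $T(y)$. Let $p(k\mid c)$ be the fraction of that class having
profile $k$.

\emph{Assignment} $a\in[A]$ gives block $\alpha$ to direction $\alpha_a$. Number
the blocks of direction $i$ by $b=0,\ldots,B/d-1$. Let $\theta_a(c)$ be the
profile in which the $b$th such block has $i$th coordinate
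$\lfloor(c_i+b)/(B/d)\rfloor$ and all other coordinates zero. Its clock is $c$.
Increasing $c_i$ by one corresponds to one $i$-move in one block of
direction~$i$.

A \emph{sheet} is a pair $\sigma=(a,k^0)$, where $k^0$ has clock zero. Put
\[
\sigma(c)=k^0+\theta_a(c),\qquad w_\sigma=p(k^0\mid0)/A .
\]
Each profile lies on exactly one sheet of each assignment, and
$\sum_\sigma w_\sigma\le1$.

For constants $L$ and $R$, put $W=\lceil L\sqrt n\rceil$. Cut the integers in
$[-W,W]$ into $R$ consecutive \emph{stages} of nearly equal length. Write
$r(s)\in[R]$ for the stage of $s$, and $r(c)=(r(c_1),\ldots,r(c_d))$.

\begin{lemma}\label{lem:share}
There are constants $L,A,R,Q$ such that the following holds for large $n$. There
is a set of \emph{good} profiles, of probability at least $1-\epsilon$, with
entries $O(\sqrt n)$ and clocks in $[-W,W]^d$. For each sheet $\sigma$ through a
good profile and each $r\in[R]^d$, there are an integer $F_\sigma(r)$ and a
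length $m_\sigma(r)\in\mathcal S_0$ such that:
\begin{enumerate}
\item[(a)] For a good profile with clock $c$, and $r=r(c)$, the arcs
$\{F_\sigma(r)+o:0\le o<m_\sigma(r)\}$ of its $A$ sheets cover $\Z_Q$.
\item[(b)] For all $c\in[-W,W]^d$,
\[
\frac{m_\sigma(r(c))}{Q}\le(1+3\epsilon)\,\frac{w_\sigma}{p(\sigma(c)\mid c)} .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $\xi=k/\sqrt n$, $u=c/\sqrt n$ and $\zeta_\alpha=\xi_\alpha-u/B$. On $\R^d$
use the norm $|v|^2=\sum_l(\sum_iv_i\mathbf e_i)_l^2/p_l$, evaluated at the
limit of $p$. On arrays use
\[
\|\xi\|^2=B\sum_\alpha|\xi_\alpha|^2=|u|^2+\|\zeta\|^2 .
\]
By \eqref{eq:llt}, $\xi$ converges to a standard Gaussian for this norm. In the
limit, $\zeta$ is standard Gaussian on the arrays of zero sum and is independent
of $u$. Uniformly for bounded $\xi$, the probability $p(k\mid c)$ is
$(1+o(1))e^{-\|\zeta\|^2/2}$ times a factor that does not depend on $k$.

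Subtracting $\theta_a(c)$ from $k$ subtracts $\phi_a+o(1)$ from $\zeta$, where
\[
(\phi_a)_{\alpha,i}=(d\,\mathbf 1\{\alpha_a=i\}-1)\,u_i/B .
\]
Hence, for $k=\sigma(c)$ with bounded $\xi$,
\begin{equation}\label{eq:share}
\frac{w_\sigma}{p(k\mid c)}=(1+o(1))f_a(\xi),\qquad
f_a(\xi)=\frac1A\exp\!\left(\langle\zeta,\phi_a\rangle-\tfrac12\|\phi_a\|^2\right).
\end{equation}
For fixed $u$ and uniform $\alpha\in[d]^A$, the vectors $(\phi_a)_\alpha$,
$a\in[A]$, are independent with mean zero. So the arrays $\phi_a$ have zero sum
and are orthogonal. Also $\|\phi_a\|^2\le C\max_iu_i^2$, with $C$ independent of
$A$. In the Gaussian limit, given $u$, the variables $Af_a$ are therefore
independent, with mean one and variance at most $\exp(C\max_iu_i^2)$.

Call a profile good if
\[
\max_i|u_i|<L,\qquad\sum_af_a(\xi)>1-\epsilon,\qquad
\max_{\alpha,i}|\xi_{\alpha,i}|<L'.
\]
Choose $L$, then $A$ by Chebyshev's inequality, and then $L'$, so that this open
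set has limiting probability greater than $1-\epsilon$.

Associate with assignment $a$ the real interval
\[
\frac{Q}{1-\epsilon}\Big[\sum_{a'<a}f_{a'}(\xi),\ \sum_{a'\le a}f_{a'}(\xi)\Big].
\]
At a good profile these intervals cover $[0,Q]$. For $\sigma=(a,k^0)$, consider
the $a$th interval at all $\sigma(c)$ with $r(c)=r$. Let $F_\sigma(r)$ be the
integer part of the smallest left endpoint. Let $m_\sigma(r)$ be the least
element of $\mathcal S_0$ for which $F_\sigma(r)+m_\sigma(r)$ exceeds the
largest right endpoint. This gives (a).

All the points $\xi$ involved lie in a compact set independent of $R$ and $Q$.
On it each $f_a$ is Lipschitz and bounded away from zero. Along a sheet with
$r(c)$ fixed, $\xi$ varies by $O(1/R)+o(1)$. For large $R$ and $Q$, the ratio of
$m_\sigma(r)/Q$ to $f_a(\xi)/(1-\epsilon)$ is thus as close to one as we wish.
Together with \eqref{eq:share}, this gives (b).
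\end{IEEEproof}

From now on we keep only the sheets that pass through a good profile.

\subsection{A Value Common to All Assignments}
To use the arcs, we attach to each word a value in $\Z_Q$ that does not depend
on the assignment. A sheet must steer this value to a prescribed function of
$r=(r_1,\ldots,r_d)$, although direction $i$ knows only $r_i$. Telescoping masks
accomplish this, as in protocols for private simultaneous messages \cite{FKN}.

Let $G_i$ be the additive group of functions $[R]^{d-i}\to\Z_Q$, so that
$G_d=\Z_Q$. For $v=(v_1,\ldots,v_d)\in\prod_iG_i$, put
\[
\operatorname{val}_r(v)=\sum_{i=1}^dv_i(r_{i+1},\ldots,r_d).
\]
A \emph{script} is a tuple of maps $\mathsf v_i:[R]\to G_i$, $i\in[d]$.

\begin{lemma}\label{lem:script}
For each $F:[R]^d\to\Z_Q$ there is a family of $Q^{-1}\prod_i|G_i|$ scripts with
the following property. Whenever $\operatorname{val}_r(v)=F(r)$, some script in
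the family has $\mathsf v_i(r_i)=v_i$ for all $i$.
\end{lemma}
\begin{IEEEproof}
Put $\omega_0=F$ and $\omega_d=0$. For every choice of $\omega_i\in G_i$,
$1\le i<d$, take the script $\mathsf v_i(s)=\omega_{i-1}(s,\cdot)-\omega_i$.
Given $r$ and $v$, solve $\omega_i=\omega_{i-1}(r_i,\cdot)-v_i$ successively.
The last equation gives $\omega_d=F(r)-\operatorname{val}_r(v)=0$, as required.
\end{IEEEproof}

\subsection{Chains in One Direction}\label{sec:one}
Fix a direction $i$, and suppress this subscript. In particular, $y$ and $z$ now
denote only the parts belonging to direction $i$. We refer to
$s=c_i\in[-W,W]$ as \emph{time}.

\subsubsection{Storage}
Let $\beta$ be the least element of $\mathcal S_i$ above $n^{1/10}$, and put
\[
\ell(s)=\left\lfloor\frac{(s+W)\log\rho}{\log(\beta/\rho)}\right\rfloor
       =O\!\left(\frac{\sqrt n}{\log n}\right).
\]
The storage consists of cells divided into rows of $\lceil n^{2/5}\rceil$
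positions. One cell, the \emph{register}, has rows indexed by $G$. There are
also $\ell(W)$ \emph{digit cells}, each with rows indexed by $\Z_\beta$. The
total size is $O(n/\log n)$, and the layout does not depend on the sheet.

In row $u$, let $N_u^+$ count the letter that an $i$-move removes, and let
$N_u^-$ count the letter that it inserts. The \emph{reading} of a cell is
$\sum_uN_u^-u$, computed in the group that indexes its rows. To \emph{write} $v$
in a cell that reads $v'$, make a uniformly random $i$-move in row $v-v'$, doing
nothing if none is available. This is a randomized write-once memory in the
sense of Rivest and Shamir \cite{RS}.

For a digit cell, put
\[
\Phi=\frac\rho\beta\sum_u\frac{N_u^-}{N_u^++1}.
\]
Call $z$ \emph{regular at time $s$} if the product of $\Phi$ over its first
$\ell(s)$ digit cells is at least $1-\epsilon$, and every register row satisfies
\[
\rho\,\frac{N_u^--R}{N_u^++R}\ge(1-\epsilon)^{1/R}.
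\]

Under the source, $z$ is regular with probability $1-o(1)$, uniformly in $s$.
For the register this is the law of large numbers. In a digit cell, shifting the
multinomial counts shows that $\rho N_u^-/(N_u^++1)$ has mean $\Pr[N_u^+>0]$.
Its variance is $O(n^{-2/5})$, since $N_u^+$ is at least half its mean outside
an event of probability $e^{-\Omega(n^{2/5})}$. Thus $\Phi$ has mean
$1-e^{-\Omega(n^{2/5})}$ and variance $O(n^{-1/2})$. A product of $o(\sqrt n)$
independent copies has first and second moments $1+o(1)$.

The \emph{origin} of a regular $z$ at time $s$ is the type class $\tau$ obtained
from its counts by undoing $\ell(s)+r(s)$ moves. It satisfies
\begin{equation}\label{eq:origin}
|\tau|\,\rho^{\ell(s)+r(s)}=p(\tau)/p(z).
\end{equation}

\subsubsection{Labels}
Fix a sheet $\sigma$. Let $Y(s)$ be the set of words on the blocks of direction
$i$ that have the counts prescribed by $\sigma$ at time $s$. These sets are
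disjoint. Each block has counts $n_0p+O(\sqrt n)$, so
$|Y(s+1)|/|Y(s)|=\rho(1+O(n^{-1/2}))$. Consequently
$|Y(s)|/|Y(-W)|=\Theta(\rho^{s+W})$, and
\[
b^*(s)=\beta\,\rho^{r(s)}\left(\frac\rho\beta\right)^{\ell(s)}
       \frac{|Y(s)|}{|Y(-W)|}
\]
is $\Omega(\beta)$ and $O(\beta^2)$. Round it up to $b(s)\in\mathcal S_i$. Then
$b(s)=(1+o(1))b^*(s)=O(n^{1/5})$. Put
\[
m(s)=\beta^{\ell(s)}b(s)\in\mathcal S_i .
\]

For every $s$ and $y\in Y(s)$, choose $g(y)$ uniformly from
$\{0,\ldots,b(s)-1\}$. These choices are independent, also across sheets and
directions. The \emph{label} of $(y,z)$ is the residue modulo $m(s)$ whose
$\ell(s)$ lowest base-$\beta$ digits are the readings of the first $\ell(s)$
digit cells, and whose quotient by $\beta^{\ell(s)}$ is $g(y)$.

\subsubsection{Covering}
The next lemma covers most words with a prescribed label and register reading,
at all times at once, using nearly the fewest chains possible.

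\begin{lemma}\label{lem:chains}
For each storage type class $\tau$ there is a number $\kappa$, independent of
$g$, with the following property. For each integer $j\ge0$ and map
$\mathsf v:[R]\to G$, there is a family of at most $\kappa$ $i$-chains,
depending on $g$. Whenever $y\in Y(s)$ and $z$ is regular at time $s$ with
origin $\tau$:
\begin{enumerate}
\item[(a)] $\kappa\,m(s)\,|G|\le(1+O(\epsilon))\,|Y(s)|\,p(\tau)/p(z)$.
\item[(b)] Suppose the register reads $\mathsf v(r(s))$, and condition on a
value of $g(y)$ that makes the label congruent to $j$. Then the family covers
$(y,z)$ with probability $1-o(1)$, uniformly in all these choices.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We construct a measure on chains and then apply Dilworth's theorem.

\emph{The storage.} Begin with unit mass on each word of $\tau$. At the first
time of stage $r$, write $\mathsf v(r)$ in the register. Whenever $\ell(s)$
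increases, write the next base-$\beta$ digit of $j$, lowest first, in the next
digit cell. This gives a measure of total mass $|\tau|$ on trajectories.

Suppose that $z$ is regular at time $s$, has origin $\tau$, and has the readings
prescribed at that time. We bound its mass by undoing the writes. A write in a
digit cell can be undone in any row $u$. That row gives $N_u^-$ predecessors,
each with transition probability $1/(N_u^++1)$, for a total of $\beta\Phi/\rho$
over all rows. In the register, the first write may have used any of the $|G|$
rows, while $\mathsf v$ determines the row of each later write. Undoing a write
in a given register row contributes at least $(N_u^--R)/(N_u^++R)$. All words
reached by undoing every write lie in $\tau$. Hence the mass at $z$ at time $s$
is at least
\begin{equation}\label{eq:storage}
(1-\epsilon)^2\,|G|\,\beta^{\ell(s)}\rho^{-\ell(s)-r(s)} .
\end{equation}

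\emph{The main blocks.} Let $\gamma_{-W}$ be uniform on $Y(-W)$. At each step,
make a uniformly random $i$-move in the block prescribed by the sheet. Then
$\gamma_s$ is uniform on $Y(s)$, and all forward and backward transition
probabilities are $O(1/n)$. Weight the trajectory $\gamma$ by
\[
\prod_s b(s)\,\mathbf 1\big\{g(\gamma_s)\equiv\lfloor j/\beta^{\ell(s)}\rfloor
\pmod{b(s)}\big\}.
\]
Let $Z$ be the resulting total mass. For $y\in Y(s)$, let $Z(y)$ be the
expectation of this product, given $\gamma_s=y$, with the factor at time $s$
omitted. If $g(y)$ has the required value, the mass through $y$ is
\begin{equation}\label{eq:mainmass}
b(s)Z(y)/|Y(s)| .
\end{equation}

Over the choice of $g$, both $Z$ and $Z(y)$ have mean one. For independent
trajectories $\gamma,\gamma'$,
\[
\E Z^2=\E\prod_sb(s)^{\mathbf 1\{\gamma_s=\gamma'_s\}}
\le\big(1+O(n^{-4/5})\big)^{2W+1}=1+O(n^{-3/10}),
\]
because each coincidence has conditional probability $O(1/n)$. Running both
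trajectories forward and backward from $y$ gives the same bound for $Z(y)$.
Conditioning on $g(y)$ multiplies probabilities by at most $b(s)=O(n^{1/5})$.
By Chebyshev's inequality, the conditional probability that $Z>1+\epsilon$ or
$Z(y)<1-\epsilon$ is $O(n^{-1/10})$.

\emph{Rounding.} The product of the two measures is a measure on $i$-chains, of
total mass $Z|\tau|$. Call a word \emph{heavy} if the mass through it is at
least
\[
\mu=(1-\epsilon)^3\beta|G|/|Y(-W)|,
\]
and put $\kappa=(1+\epsilon)|\tau|/\mu$. A chain meets an antichain at most
once. So if $Z\le1+\epsilon$, every antichain of heavy words has at most
$\kappa$ elements. Dilworth's theorem \cite{Dilworth} says that a finite
partially ordered set can be covered by as many chains as its largest antichain
has elements. Take such a cover of the heavy words. If $Z>1+\epsilon$, take the
empty family.

By \eqref{eq:storage}, \eqref{eq:mainmass} and $b(s)\ge b^*(s)$, a word as in
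(b) is heavy whenever $Z(y)\ge1-\epsilon$. This proves (b). Finally,
\[
\kappa\,m(s)\,|G|=(1+o(1))\,\frac{1+\epsilon}{(1-\epsilon)^3}\,
|Y(s)|\,|\tau|\,\rho^{\ell(s)+r(s)},
\]
and \eqref{eq:origin} gives (a).
\end{IEEEproof}

\subsection{Assembling the List}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:list}]
We restore the subscripts and prove \eqref{eq:goal}. For each sheet $\sigma$,
tuple $\tau=(\tau_1,\ldots,\tau_d)$ of storage classes, and integer $j\ge0$,
form a \emph{batch} of permutations as follows. Apply Lemma~\ref{lem:script} to
\[
F(r)=F_\sigma(r)+\big(j\bmod m_\sigma(r)\big).
\]
For each resulting script, take the $d$ families that Lemma~\ref{lem:chains}
gives for $(\tau_i,j,\mathsf v_i)$. For each choice of one chain from every
family, take the permutation of Lemma~\ref{lem:product}. The batch has at most
\[
N_{\sigma,\tau}=Q^{-1}\prod_i\kappa_i|G_i|
\]
members.

Put $w_{\sigma,\tau}=w_\sigma\prod_ip(\tau_i)$. These weights sum to at most
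one. Give the batch the \emph{deadline} $(j+1)N_{\sigma,\tau}/w_{\sigma,\tau}$,
and list the batches by increasing deadline. Those with deadline at most $t$
contain at most $\sum_{\sigma,\tau}tw_{\sigma,\tau}\le t$ permutations. Every
permutation therefore appears no later than its deadline.

Consider a word $x=(y,z)$ with a good profile $k$ of clock $c$, in which each
$z_i$ is regular at time $c_i$. Since $y$ and $z$ are independent, such words
have probability at least $1-\epsilon-o(1)$. Put $r=r(c)$. Let $v_i$ be the
register reading of $z_i$, and let $\tau_i$ be its origin. By
Lemma~\ref{lem:share}(a), some sheet $\sigma$ through $k$ has
\[
\operatorname{val}_r(v)=F_\sigma(r)+o\quad\text{in }\Z_Q,\qquad0\le o<m_\sigma(r).
\]
The choice of $\sigma$ and $o$ does not involve $g$. Split $y$ into
$y_1,\ldots,y_d$ according to the assignment of $\sigma$.

Condition on the $d$ values $g(y_i)$ for this sheet. By the Chinese remainder
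theorem, there is an integer
\[
0\le j<m_\sigma(r)\prod_im_i(c_i)
\]
that is congruent to $o$ modulo $m_\sigma(r)$ and to the label of $(y_i,z_i)$
modulo $m_i(c_i)$ for every $i$. For this $j$ we have
$F(r)=\operatorname{val}_r(v)$, so some script of the batch has
$\mathsf v_i(r_i)=v_i$ for all $i$. Both $j$ and this script are determined by
$x$ and the values conditioned on. By Lemma~\ref{lem:chains}(b), the batch
$(\sigma,\tau,j)$ sorts $x$ with probability $1-o(1)$.

By Lemmas~\ref{lem:share}(b) and \ref{lem:chains}(a), its deadline is at most
\[
\frac{m_\sigma(r)}{Q\,w_\sigma}\prod_i\frac{\kappa_im_i(c_i)|G_i|}{p(\tau_i)}
\le(1+O(\epsilon))\,\frac{\prod_i|Y_i(c_i)|}{p(k\mid c)\,p(z)}
=(1+O(\epsilon))\,\frac{|T(y)|}{p(z)} .
\]
Finally,
\[
\frac{|T(y)|}{p(z)\,|T(x)|}=\frac{p(T(y))}{p(T(x))}.
\]
This ratio tends to one in probability by \eqref{eq:llt}, because deleting
$o(n)$ fixed positions changes $\nu_n$ by a factor $1+o(1)$ and $\chi^2$ by
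$o(1)$ in probability. Thus \eqref{eq:goal} holds on average over $g$, and hence
for some $g$.
\end{IEEEproof}

\section{Universal Achievability}\label{sec:universal}

The lists of Theorem~\ref{thm:list} depend on a window of types. To avoid using
the source distribution, we tile the types by large windows and let a short
prefix of the word shift the tiling. Given the shift, the window is nearly
deterministic under every source.

\begin{thm}\label{thm:universal}
For each $q\ge2$ there is a sequence of deterministic tie-breaking rules $J_n$,
depending only on $q$, such that for every fixed i.i.d.\ source with all
$p_l>0$,
\[
I(J_n;T)=\delta_n+o(1).
\]
In particular, \eqref{eq:main} holds.
\end{thm}
\begin{IEEEproof}
\emph{The rule.} Let $M\le\log n$ tend to infinity so slowly that
Theorem~\ref{thm:list} applies with $\eta=1/(dM^2)$ at length $n_1=n-M^3$. Split
the word into a prefix of length $M^3$ and a remainder, whose class we denote by
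$T_1$. Let $O$ be the number of ones in the prefix, modulo $M$. Put
$b=\lfloor M\sqrt{n_1}\rfloor$. Tile the space of the first $d$ counts by cubes
of side $Mb$, shifted by $Ob$ in each coordinate. Call a cube \emph{admissible}
if all $q$ counts are at least $\eta n_1$ throughout it. Give each admissible
cube a list from Theorem~\ref{thm:list}.

We also fix a \emph{reserve list} whose index $K_0$ has average at most $2|T_1|$
on every class $T_1$ in an admissible cube. A random list has this property with
high probability. Indeed, for distinct $x,x'\in T_1$,
\[
\Pr[K_0(x)>s,\ K_0(x')>s']\le(1-1/|T_1|)^{s+s'} .
\]
These geometric indices thus have nonpositive covariances, and their average
exceeds $2|T_1|$ with probability at most $1/|T_1|\le2^{-\eta n_1}$. There are
only polynomially many classes.

If the cube containing $T_1$ is not admissible, sort the whole word stably and
set $K=1$. Otherwise, let $K$ be the index of the remainder in the cube's list,
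provided that this is at most $|T_1|$. If it is larger, declare a \emph{miss}
and use the reserve list, with $K=K_0$. This selects a permutation that sorts
the remainder.

It remains to insert the prefix positions. In an admissible cube the counts vary
by $o(\eta n_1)$. For each letter there is therefore a rank at which every
sorted word of the cube has that letter. Insert there the prefix positions
carrying that letter. For admissible cubes, $J_n$ is then determined by the
prefix, the cube, the indicator of a miss, and $K$.

\emph{The cube and the miss.} Fix a source. An inadmissible cube has
exponentially small probability, and so contributes $o(1)$ to $H(J_n)$. Let
$U\in\Z^d$ be the position of the cube in its tiling, relative to the cube
containing the mean counts. For all but $d$ values of $O$, the mean is at least
$b/2$ from every face, and then $\E[|U|\mid O]=O(1/M)$. The other values give
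$\E[|U|\mid O]=O(1)$. Each has probability $O(1/M)$, because the number of ones
in the prefix is unimodal with largest mass $O(M^{-3/2})$. Therefore
$\E|U|\to0$, which implies $H(U)\to0$ and $\Pr[U\ne0]\to0$.

The exceptional classes of any one cube have total probability $O(\eta)$. In
each other class, at most a fraction $\eta$ of the words are misses. So a miss
has probability $o(1)$, and
\begin{equation}\label{eq:HJ}
H(J_n)\le M^3H(X_1)+H(K)+o(1).
\end{equation}

\emph{The index.} Fix $O$ and $T_1$. In an admissible cube, the words that are
not misses have distinct indices in $[|T_1|]$. Extend this assignment to a
bijection $K^*:T_1\to[|T_1|]$. In other cubes take any bijection. Then $K^*$ has
the ideal law of Section~\ref{sec:bounds} at length $n_1$. Call its mass
function $f$.

Let $D$ be the least nonnegative integer with $K\le2^DK^*$. It vanishes except
on a miss, where
\[
D\le1+\log_2^+(K_0/|T_1|)+\log_2(|T_1|/K^*).
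\]
On admissible cubes the right side has bounded second moment. The
Cauchy--Schwarz inequality gives $\E D\to0$, and hence $H(D)\to0$. For each value
of $D$, the function $k\mapsto2^{-D}f(\lceil k/2^D\rceil)$ is a probability mass
function. Since $f$ is nonincreasing, its value at $K$ is at least
$2^{-D}f(K^*)$. Thus
\[
H(K)\le H(D)+(\log2)\E D+H(K^*)=H(K^*)+o(1).
\]
Combining this with \eqref{eq:delta} and \eqref{eq:HJ} yields
\[
I(J_n;T)\le\delta_{n_1}+H(T)-H(T_1)+o(1).
\]
As $n_1/n\to1$, the right side is $\delta_n+o(1)$ by \eqref{eq:HT} and
Theorem~\ref{thm:value}. Theorem~\ref{thm:bounds} gives the reverse inequality.
\end{IEEEproof}

\section{Concluding Comments: From Two Letters to Many}\label{sec:conclusion}

\subsection{Chain Covers}
A word corresponds to the $d$ nested sets $\{u:x_u\le l\}$, $l\in[d]$, and a
sorting permutation corresponds to a maximal chain of subsets through them. Nagy
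and Patk\'os \cite{NP} study the number of maximal chains needed to cover every
strict chain of $d$ sets. They show that it is at least the size of the largest
type class, and at most $(d/2+o(1))\log n$ times that size.

Their problem concerns all words and the total length of the list.
Theorem~\ref{thm:list} concerns most words, and makes no claim about that
covering number. It controls instead the initial segments of the list. For a
nonuniform source, the relevant segments are exponentially shorter than any
complete cover.

\subsection{Limits of the Construction}
We have not shown that one list serves the whole simplex of types, as a
symmetric chain decomposition does for $q=2$. Nor do we give an efficient rule,
a rate for the $o(1)$ terms, or a sharp result for growing alphabets. For
exchangeable sources that are not i.i.d., with $q\ge3$, the one-nat gap of
Theorem~\ref{thm:bounds} remains.

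\subsection{Summary}
Ties make the separate coding of order and value cost more than coding the word.
For i.i.d.\ sources of full support on a fixed alphabet, the least excess is
given by \eqref{eq:main}. It is bounded for uniform sources and is
$\frac12\log n+O(1)$ for all others, compared with $\frac{q-1}2\log n+O(1)$ for
stable sorting. No rule does better (Theorems~\ref{thm:bounds} and
\ref{thm:value}). One sequence of rules, built from the lists of
Theorem~\ref{thm:list}, is optimal to within $o(1)$ for each such source
(Theorem~\ref{thm:universal}).

\end{document}
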